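\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{model}{Model}

\title{A short proof of the instability of local learning algorithms:\\
one drift inequality suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Ayesta, Foss, Jonckheere and Puricelli on Local Learning Processes (LLPs), a class that contains online Q-learning. For a family of stabilizable two-queue systems and an interval of initial policies, it states that every LLP is transient and has discounted cost of order $1/(1-\gamma)$. The original proof uses regeneration times that depend on the whole future. We give a short, self-contained proof for the same model and the same interval. From each queue length we subtract a multiple of the distance between a projection of the process and its running maximum. Away from the axes, the result has positive drift whatever the agent has learned, and an exponential supermartingale finishes the argument. The proof also covers Q-learning with arbitrary step sizes and nonlocal costs.
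\end{abstract}

\section{Introduction}

On a finite Markov Decision Process, Q-learning converges to the optimal action-value function under mild conditions on exploration and step sizes \cite{WD,Tsi}. Queueing models have infinitely many states, and a learner must also keep the queues from growing. Positive results are available when the learner can call a simulator at any state; see for instance \cite{SXX} and, given a known stabilizing policy, \cite{LC}.

For online learning, Ayesta, Foss, Jonckheere and Puricelli \cite{AFJP} obtained a negative result (see also the extended abstract \cite{short}). They introduced Local Learning Processes (LLPs), in which the agent stores information at each state and consults only the information stored where it stands. They studied two queues controlled by two actions, ``red'' and ``green'', such that always playing green is stable. Their main result \cite[Theorem 4.1]{AFJP} says that if the probability $q$ of playing red at a new state lies in a certain interval, then every LLP is transient and its discounted cost has order $1/(1-\gamma)$.

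Their proof uses renewal theory, in the tradition of \cite{SZ,FZ}. It extends the LLP to a free process on $\Z^2$, constructs regeneration times with exponential moments, and shows that the cycles are i.i.d. It then derives a law of large numbers, locates the limiting velocity, builds a second regenerative structure in a cone, and couples the free process with the original one. The December 2026 revision of \cite{AFJP} keeps the renewal approach, and we know of no other proof.

Our goal is to replace these constructions by a one-step drift inequality (Lemma~\ref{lem:drift}). We work directly in the quadrant. The only general fact we need is that a stopped supermartingale is a supermartingale.

Several ingredients come from earlier work. The observation that progress in a fixed direction forces visits to new states, and the interval for $q$ that it yields, are from \cite[Lemma C.1 and Appendix D]{AFJP}. There the observation is applied to limiting frequencies, whose existence comes from renewal theory; we apply it to a single step. Exploiting the drift at first visits is the basic idea in the study of excited random walks \cite{BW}. In particular, Menshikov, Popov, Ram\'irez and Vachkovskaia \cite{MPRV} specify their walks through conditional drifts, and in their Proposition 4.3 they force an initial stretch of path before using martingale estimates. We do both. Corrections proportional to the distance from the running maximum are familiar from the martingales of Az\'ema and Yor \cite{AY}, and the passage from a drift bound to an exponential supermartingale is classical, see Hajek \cite{Haj}. Our contribution is the process \eqref{eq:Z}, which brings the theorem within reach of this classical method.

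Section~\ref{sec:setting} recalls the definitions and the model. Section~\ref{sec:Z} introduces the process \eqref{eq:Z} and states two lemmas about it. Section~\ref{sec:main} states the theorem and outlines its proof, Section~\ref{sec:example} applies it to the experiments of \cite{AFJP}, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

\section{Main setting}\label{sec:setting}

The state space is $\St=\Z^2_+=\{0,1,\dots\}^2$ and the action space is $\A=\{r,g\}$. The probability of moving from $x$ to $y$ under action $a$ is $p(y\mid x,a)$. We write $x^{(1)},x^{(2)}$ for the coordinates of $x$ and $|x|$ for its $\ell_1$ norm, and we set $e_1=(1,0)$, $e_2=(0,1)$, $\one=(1,1)$. Minima and inequalities between vectors are coordinatewise. In particular, $x>0$ means that both coordinates are positive.

\subsection{Local Learning Processes}

\begin{definition}[{\cite[Definition 2.1]{AFJP}}]
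An LLP is given by an initial environment $\beta_0:\St\times\A\to\R$, a decision rule $\varphi$ and an update rule $\psi$. At time $n$ it draws $A_n\sim\varphi(\cdot\mid\beta_n(X_n,\cdot))$ and then $X_{n+1}\sim p(\cdot\mid X_n,A_n)$. It sets
\[
\beta_{n+1}(X_n,A_n)=\psi\bigl(\beta_n(X_n,\cdot),\beta_n(X_{n+1},\cdot),X_{n+1}-X_n,A_n\bigr)
\]
and leaves all other entries unchanged. One requires that $\beta_0(x,\cdot)$ does not depend on $x$ and that $q:=\varphi(r\mid\beta_0(x,\cdot))\in(0,1)$.
\end{definition}

Let $\F_n=\sigma(X_0,A_0,\dots,A_{n-1},X_n)$, and let $I_n$ be the indicator of the event $X_n\notin\{X_0,\dots,X_{n-1}\}$. The environment at a state cannot change before that state is visited. Hence every LLP satisfies
\begin{equation}\label{eq:agent}
\begin{aligned}
\P(X_{n+1}=y\mid\F_n,A_n)&=p(y\mid X_n,A_n),\\
\P(A_n=r\mid\F_n)&=q\quad\text{on }\{I_n=1\}.
\end{aligned}
\end{equation}
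We use nothing else about LLPs. Any rule for choosing actions that satisfies \eqref{eq:agent} from every initial state will be called a \emph{$q$-agent}. We write $\P_x$ and $\E_x$ when $X_0=x$.

\begin{definition}[{\cite[Definition 2.2]{AFJP}}]\label{def:transient}
The process $(X_n)$ is \emph{irreducible} if it hits every bounded nonempty $U\subset\St$ with positive probability from every $x\notin U$. It is \emph{transient} if it is irreducible and every bounded $U\subset\St$ admits an $x\notin U$ with $\P_x(X_n\notin U\text{ for all }n\ge1)>0$.
\end{definition}

\subsection{Model 1: two queues}

Call a step $x\to y$ \emph{admissible} if $p(y\mid x,a)>0$ for at least one action $a$. A path is admissible if all its steps are.

\begin{model}[{\cite[Section 2]{AFJP}}]\label{model}
All jumps lie in $\{\pm e_1,\pm e_2\}$ and keep the process in $\St$. Under action $a$, the jump has law $\mu_a$ at states $x>0$, law $\mu_a'$ on the positive horizontal axis and law $\mu_a''$ on the positive vertical axis. From the origin it is $e_1$ or $e_2$. Let $d_a,d_a',d_a''$ be the means of these three laws, and put $d(\delta)=\delta d_r+(1-\delta)d_g$. There exist a vector $v\ge0$, a Euclidean unit vector $l$ and numbers $0<\alpha_0<\alpha_1\le1$ such that
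\begin{align}
&\langle w,v\rangle<0\quad\text{for }w=d_g,d_g',d_g'',\label{eq:green}\\
&\varrho:=\min\{\langle d_r,l\rangle,\langle d_g,l\rangle\}>0,\label{eq:rho}\\
&d(\delta)\ge0\ \text{ for all }\delta\in(\alpha_0,\alpha_1),\qquad 1-\alpha_1<\varrho-\alpha_0.\label{eq:alpha}
\end{align}
The dynamics are irreducible: an admissible path leads from any state to any other.
\end{model}

\begin{remark}
Irreducibility is a standing assumption in \cite{AFJP}, made after Definition 2.2 and used in Appendix D there. The form above is the weakest possible: if it fails, then no agent is irreducible, so none is transient in the sense of Definition~\ref{def:transient}. It does not follow from \eqref{eq:green}--\eqref{eq:alpha}, and the cost estimate can also fail without it (Remark~\ref{rmk:trap}).
\end{remark}

As in \cite[Appendix D]{AFJP}, set
\begin{equation}\label{eq:q}
q_0=\frac{\alpha_0}{\varrho},\qquad q_1=1-\frac{1-\alpha_1}{\varrho}.
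\end{equation}
By \eqref{eq:alpha}, we have $0<q_0<q_1\le1$.

\subsection{Discounted cost and online Q-learning}

The cost of a transition is the change in the total number of jobs. For $\gamma\in(0,1)$, the discounted cost is therefore
\begin{equation}\label{eq:J}
J_\gamma(x)=\E_x\sum_{n\ge0}\gamma^n\bigl(|X_{n+1}|-|X_n|\bigr).
\end{equation}

Online Q-learning keeps a table $\widehat Q_n$, chooses $A_n$ $\varepsilon$-greedily from $\widehat Q_n(X_n,\cdot)$ with uniform tie-breaking, and updates only the entry $(X_n,A_n)$. If $\widehat Q_0(x,\cdot)$ does not depend on $x$, it is a $q$-agent, whatever step sizes and costs enter the update. For $\widehat Q_0\equiv0$ one has $q=1/2$.

\section{The penalized process}\label{sec:Z}

Fix $q\in(q_0,q_1)$ and a $q$-agent in Model~\ref{model}. Put
\[
m=\min(d_r,d_g),\qquad b=d(q)-m\ge0 .
\]
Away from the axes, the drift of $X_n$ is always at least $m$, and a new state adds the bonus $b$. The difficulty is that the bonus arrives at irregular times. We spread it over all steps by means of the running maximum in direction $l$. Define
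\[
S_n=\langle X_n,l\rangle,\qquad M_0=S_0,\qquad M_n=\max_{0\le k<n}S_k\quad(n\ge1),
\]
and
\begin{equation}\label{eq:Z}
D_n=1+M_n-S_n,\qquad Z_n=X_n-D_n\,b .
\end{equation}
Since $|S_{n+1}-S_n|\le1$, we have $D_n\ge0$ and hence $Z_n\le X_n$. We call $(Z_n)$ the \emph{penalized process}. The following lemma is proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:drift}
On the event $\{X_n>0\}$,
\[
\E(Z_{n+1}-Z_n\mid\F_n)\ \ge\ m+\varrho\, b\ >\ 0 .
\]
\end{lemma}

Consequently, a process that is far from the axes and at a record level in direction $l$ has a good chance of escaping at linear speed. The proof is in Appendix~\ref{app:escape}.

\begin{lemma}\label{lem:escape}
There are $\eta,K>0$, depending only on the model and on $q$, with the following property. Let $H=\{X_0=y_0,\dots,X_t=y_t\}$, with $t\ge0$, be an event of positive probability such that
\begin{equation}\label{eq:good}
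y_t>K\one\qquad\text{and}\qquad\langle y_t,l\rangle=\max_{0\le k\le t}\langle y_k,l\rangle .
\end{equation}
Then
\begin{equation}\label{eq:escape}
\P\bigl(X_{t+n}\ge y_t+(\eta n-K)\one\ \text{ for all }n\ge0\ \big|\ H\bigr)\ge\tfrac12 .
\end{equation}
\end{lemma}

\section{Main result for LLPs}\label{sec:main}

Restricted to LLPs, the next statement is \cite[Theorem 4.1]{AFJP}, with the interval obtained in its proof. The two-sided bound \eqref{eq:main} is written $J_\gamma(x)=\Omega(1/(1-\gamma))$ there.

\begin{theorem}\label{thm:main}
In Model~\ref{model}, let $q\in(q_0,q_1)$, with $q_0$ and $q_1$ given by \eqref{eq:q}. Then every $q$-agent, and in particular every LLP with $\varphi(r\mid\beta_0(x,\cdot))=q$, is transient. Moreover, for every $x\in\St$ there are $\kappa>0$ and $\gamma_0\in(0,1)$, depending only on the model, $q$ and $x$, such that
\begin{equation}\label{eq:main}
\frac{\kappa}{1-\gamma}\le J_\gamma(x)\le\frac1{1-\gamma}\qquad\text{for all }\gamma\in(\gamma_0,1).
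\end{equation}
\end{theorem}

\begin{remark}
The constants are the same for all $q$-agents. Thus \eqref{eq:main} also holds when the agent changes with $\gamma$, as Q-learning does when $\gamma$ is the discount factor in its update.
\end{remark}

\noindent\textbf{Main steps of the proof} (details in Appendix~\ref{app:main}).
\begin{enumerate}
\item Along a self-avoiding path every state is new, so the agent follows any admissible self-avoiding path with positive probability. This gives irreducibility.
\item Lemma~\ref{lem:escape} with $t=0$ gives transience.
\item From any $x$, some admissible self-avoiding path satisfies \eqref{eq:good}. Hence $\E_x|X_n|$ grows linearly.
\item Summation by parts turns linear growth into \eqref{eq:main}.
\end{enumerate}

\section{The numerical example revisited}\label{sec:example}

In the load balancing system simulated in \cite[Section 5]{AFJP}, jobs arrive at rate $1.5$. They join the first queue with probability $0.45$ under red and $0.8$ under green. The service rates are $0.1$ and $0.35$ when both queues are busy, and $10.8$ when only one is. The embedded chain is irreducible, and its drifts are
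\[
d_r=\tfrac1{78}(23,19),\quad d_g=\tfrac1{78}(44,-2),\quad
d_g'=\tfrac1{41}(-32,1),\quad d_g''=\tfrac1{41}(4,-35).
\]
Conditions \eqref{eq:green}--\eqref{eq:alpha} hold with $v=(1,25)$, $l=e_1$, $\varrho=23/78$, $\alpha_0=2/21$ and $\alpha_1=1$. Therefore $(q_0,q_1)=(52/161,1)$.

Four versions of Q-learning are run on this system in \cite{AFJP}, combining constant or decreasing step sizes with local or nonlocal costs. One is covered by the theorem proved there, and instability of the other three is observed numerically. All four start from $\widehat Q_0\equiv0$, so they are $q$-agents with $q=1/2\in(q_0,q_1)$. By Theorem~\ref{thm:main}, all four are transient.

\begin{remark}\label{rmk:trap}
In this example, replace $\mu_a'$ and $\mu_a''$ by point masses at $-e_1$ and $-e_2$, for both actions. Then \eqref{eq:green}--\eqref{eq:alpha} still hold. However, a process started at the origin returns there every second step, so $J_\gamma(0)=1/(1+\gamma)$. Thus irreducibility cannot be dropped from Model~\ref{model}.
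\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

The instability found in \cite{AFJP} depends only on how the agent acts at states it has never seen. No rule for revisited states can prevent it, even a rule that knows $p$ and uses the entire history. The renewal method remains useful for finer questions. For instance, it gives a limiting velocity for the free process \cite[Theorem 3.1]{AFJP}, which we neither use nor reprove. It would be interesting to determine exactly the set of $q$ for which every $q$-agent is transient.

\appendix

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\textbf{The drift bound.} The increment $M_{n+1}-M_n=(S_n-M_n)^+$ is at most $1$, and it vanishes if $X_n$ has been visited before. Thus
\begin{equation}\label{eq:M}
0\le M_{n+1}-M_n\le I_n .
\end{equation}
On $\{X_n>0\}$, the conditional mean of $X_{n+1}-X_n$ given $\F_n$ is a convex combination of $d_r$ and $d_g$. By \eqref{eq:agent}, it equals $d(q)=m+b$ when $I_n=1$. Together with \eqref{eq:rho} and \eqref{eq:M}, this gives
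\[
\E(X_{n+1}-X_n\mid\F_n)\ge m+I_n b,\qquad
\E(D_{n+1}-D_n\mid\F_n)\le I_n-\varrho .
\]
Since $b\ge0$, we may combine the two bounds, and $I_n$ cancels:
\[
\E(Z_{n+1}-Z_n\mid\F_n)\ge m+I_nb-(I_n-\varrho)b=m+\varrho\,b .
\]

\noindent\textbf{Positivity.} As $\varrho\le1$,
\[
m+\varrho\,b=\varrho\,d(q)+(1-\varrho)\min(d_g,d_r)=\min\bigl(d(\varrho q),\,d(\varrho q+1-\varrho)\bigr),
\]
and $q\in(q_0,q_1)$ means that $\alpha_0<\varrho q\le\varrho q+1-\varrho<\alpha_1$. It remains to check that $d(\delta)>0$ for $\delta\in(\alpha_0,\alpha_1)$. Each coordinate of $d(\cdot)$ is affine and nonnegative on this open interval, so if it vanishes at $\delta$ it vanishes identically. In that case $d_g$ and $d(\delta)$ lie on the same axis, and both have positive scalar product with $l$. Then $d_g$ is a positive multiple of $d(\delta)\ge0$, which contradicts $\langle d_g,v\rangle<0$. \qed

\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

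Let $2\eta\in(0,1]$ be the smaller coordinate of $m+\varrho\,b$, and put $\theta=\eta/36$ and $K=2+\theta^{-1}\log4$. We work conditionally on $H\in\F_t$. Let $\tau\le\infty$ be the first $n\ge0$ at which the inequality $X_{t+n}\ge y_t+(\eta n-K)\one$ fails. Define
\[
Y_n=Z_{t+n}-y_t-\eta n\one,\qquad W_n=e^{-\theta Y_n^{(1)}}+e^{-\theta Y_n^{(2)}} .
\]

Let $\Delta$ be either coordinate of $Y_{n+1}-Y_n$. The coordinates of $b$ lie in $[0,2]$, and by \eqref{eq:M} the process $D$ changes by at most $2$ in one step. Hence $|\Delta|\le1+4+\eta\le6$. On $\{n<\tau\}$ we have $X_{t+n}\ge y_t-K\one>0$, so Lemma~\ref{lem:drift} gives $\E(\Delta\mid\F_{t+n})\ge\eta$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\[
\E(e^{-\theta\Delta}\mid\F_{t+n})\le1-\theta\eta+36\,\theta^2=1\qquad\text{on }\{n<\tau\}.
\]
Thus $(W_{n\wedge\tau})$ is a nonnegative supermartingale.

By \eqref{eq:good} we have $D_t\le1$, so both coordinates of $Y_0=-D_tb$ are at least $-2$, and $W_0\le2e^{2\theta}$. If $\tau<\infty$, then $Z_{t+\tau}\le X_{t+\tau}$ shows that a coordinate of $Y_\tau$ is below $-K$, so $W_\tau\ge e^{\theta K}$. Therefore, for every $n$,
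\[
\P(\tau\le n\mid H)\le e^{-\theta K}\,\E(W_{n\wedge\tau}\mid H)\le2e^{-\theta(K-2)}=\tfrac12 .
\]
Letting $n\to\infty$ proves \eqref{eq:escape}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1: irreducibility.} By \eqref{eq:agent} and $0<q<1$, an agent started at $y_0$ follows an admissible self-avoiding path $y_0,\dots,y_t$ with probability
\begin{equation}\label{eq:pi}
\pi=\prod_{k=0}^{t-1}\bigl(q\,p(y_{k+1}\mid y_k,r)+(1-q)\,p(y_{k+1}\mid y_k,g)\bigr)>0 .
\end{equation}
Erasing the loops of an admissible path leaves an admissible self-avoiding path with the same endpoints. Hence $(X_n)$ is irreducible.

\medskip\noindent\textbf{Step 2: transience.} Given $U\subset[0,N]^2$, take a state $x>(N+K)\one$ and apply Lemma~\ref{lem:escape} with $t=0$ and $y_0=x$. With probability at least $1/2$ we have $X_n>N\one$ for all $n$, so $U$ is never visited.

\medskip\noindent\textbf{Step 3: linear growth.} Take any $\delta\in(\alpha_0,\alpha_1)$. Since $d(\delta)\ge0$ and $\langle d(\delta),l\rangle>0$, there is an index $j$ with $d(\delta)^{(j)}>0$ and $l^{(j)}>0$. The jump $e_j$ is then admissible from every state $y>0$, and it increases $\langle y,l\rangle$ by $l^{(j)}$.

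Fix $x\in\St$ and take an admissible path from $x$ to a state $y>K\one$. Prolong it by jumps $e_j$ until its endpoint maximizes $\langle\cdot,l\rangle$ along the path, and then erase its loops. The resulting path $y_0=x,\dots,y_t$ satisfies \eqref{eq:good} and is followed with the probability $\pi>0$ of \eqref{eq:pi}. On the event in \eqref{eq:escape} we have $|X_{t+n}|\ge2\eta n$, so Lemma~\ref{lem:escape} gives
\[
\E_x|X_{t+n}|\ge\pi\eta\,n\qquad\text{for all }n\ge0 .
\]

\medskip\noindent\textbf{Step 4: the cost.} Each step changes $|X_n|$ by $\pm1$. This gives the upper bound in \eqref{eq:main} and justifies summing \eqref{eq:J} by parts:
\begin{align*}
J_\gamma(x)+|x|&=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\,\E_x|X_n|\\
&\ge(1-\gamma)\,\pi\eta\sum_{n\ge1}n\,\gamma^{t+n-1}=\frac{\pi\eta\,\gamma^{t}}{1-\gamma}.
\end{align*}
Thus $(1-\gamma)J_\gamma(x)\ge\pi\eta\gamma^t-(1-\gamma)|x|$, and the right-hand side exceeds $\kappa:=\pi\eta/2$ for $\gamma$ close to $1$. Since $\pi$, $\eta$ and $t$ depend only on the model, $q$ and $x$, the proof is complete. \qed

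\end{document}
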